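\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\ud}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\Law}{\mathcal{L}aw}
\newcommand{\KL}{\mathcal D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}

\title{Learning Soft-constrained Schr\"odinger Bridge: a Minimax Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

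\begin{document}

\begin{abstract}
Soft-constrained Schr\"odinger bridge (SSB) replaces the terminal constraint of Schr\"odinger bridge by a Kullback--Leibler penalty of weight $\beta$, which has been proposed as a safeguard against overfitting. We determine the statistical effect of this penalty, without smoothness, compactness or mixing assumptions. Given $m$ reference trajectories, $n$ target samples and a class of $e^D$ candidate potentials, the minimax squared Hellinger risk for the law of the optimally controlled process is
\[
\min\Big\{1,\ \kappa\sqrt{1+\beta}\,(D/m)^{1/(1+\beta)}+\kappa(1+\beta)(D/n)^{\beta/(1+\beta)}\Big\}
\]
up to absolute constants, where $\kappa$ measures the mismatch between reference and target. We then prove that softening is a minimax optimal way to regularize the classical bridge. If its terminal potential has a $p$th moment, $0<p\le2$, a soft fit attains the optimal rate $(D/n)^{p/(p+2)}$, while the usual hard fit can have constant error. We also give a rate-optimal method for drawing from the geometric mixture of two distributions known only through samples.
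\end{abstract}
\maketitle

\section{Introduction}

\subsection{Schr\"odinger Bridge and Learning from Data}
The Schr\"odinger bridge problem asks for the cheapest control that steers a reference process to a prescribed terminal law $\nu$ \cite{DP}. In generative modeling, $\nu$ is seen only through a data set \cite{DB}. Garg, Zhang and Zhou \cite{GZZ} introduced soft-constrained Schr\"odinger bridge (SSB), in which the terminal law is free but its Kullback--Leibler (KL) divergence from $\nu$ is charged at rate $\beta$. They showed that the optimal control is described by a modified Schr\"odinger system, and that the optimal terminal law is a geometric mixture.

Their motivation was statistical. They proposed $\beta$ as a regularization parameter for fine-tuning on scarce data and supported the proposal by experiments. The same view is taken in \cite{MTX}. It raises three questions. How much data does it take to learn SSB? Does softening provably prevent overfitting? And how should one sample a geometric mixture, given data from its two components and none from the mixture?

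\subsection{Overview of This Work}
We answer each question with upper and lower bounds. Only the potentials are modeled, by a class of at most $e^D$ candidates. The state spaces, the initial law and the reference dynamics are arbitrary.

The main result, Theorem~\ref{th:soft}, is the minimax rate displayed in the abstract. It is sharp in all five parameters $m,n,D,\beta,\kappa$ simultaneously. The estimator needs neither the transition density nor a simulator of the reference process. For fixed $\kappa$, the number of target samples required diverges both as $\beta\to0$ and as $\beta\to\infty$. The theorem also yields a stability estimate for SSB in which no property of the reference kernel appears (Corollary~\ref{cor:stab}).

Theorem~\ref{th:hard} confirms the regularization proposal. Suppose the aim is the \emph{classical} bridge, whose terminal potential $g$ is among the candidates. A soft fit with parameter $\beta\ge1$ has squared Hellinger error at most an absolute constant times
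\[
\int\min\{1,g^2/\beta\}\,\ud\nu+\beta D\Big(\frac1m+\frac1n\Big).
\]
This bias--variance bound needs no further assumption, not even finite energy. Optimizing $\beta$ gives the minimax rate under a $p$th moment condition on $g$, for every $p\in(0,2]$.

Theorem~\ref{th:dirac} treats the two-data-set problem of \cite[Section~5]{GZZ}. If $V$ is the optimal SSB cost, then one accurate draw from the geometric mixture takes on the order of $De^{V}$ reference samples and $De^{V/\beta}$ target samples.

The main new tool is a test between two candidate solutions of the soft system, built from the differences of their potentials clipped at height $\sqrt{1+\beta}$. The penalty makes the mean of this statistic dominate its variance, whatever the reference process is (Lemma~\ref{lm:key}).

Section~\ref{sec:form} formulates the problems and treats a Dirac initial law. Section~\ref{sec:soft} treats general initial laws, Section~\ref{sec:hard} the classical bridge, and Section~\ref{sec:ts} time series. Most proofs are in the Appendix.

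\subsection{Related Literature}
KL relaxations of marginal constraints were studied earlier in \cite{CPSV,CGPT}. Other penalties, and the limit of large penalty, are analyzed in \cite{MTX,JXZ}.

The closest statistical work fits the classical bridge over a class of potentials. Korotin et al.\ \cite{KGB} obtain the rate $n^{-1/2}$ in KL divergence for Gaussian mixture potentials and compactly supported marginals. Puchkin et al.\ \cite{PSNB} obtain $n^{-1}$ up to logarithms. They assume a sufficiently mixing Ornstein--Uhlenbeck reference, a compactly supported source, a sub-Gaussian target and growth bounds on all candidates, and they suggest that mixing is needed for fast rates. Theorem~\ref{th:hard} finds the optimal rate, in the weaker Hellinger loss, once all these assumptions are dropped. See also \cite{BNPS,PPY} for potential estimation, \cite{RS,PN} for plug-in estimators, and \cite{GABK,APP,PII} for statistical results on unbalanced transport. We know of no earlier result that determines the sharp dependence of the risk on $\beta$, or the price of observing the reference only through samples.

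Several ingredients are classical. Estimation from pairwise tests is due to Le Cam and Birg\'e \cite{Bi}, and our selection rule is that of $\rho$-estimation \cite{BBS}. Those tests compare likelihoods, whereas a candidate here specifies only moment conditions. Clipping a log-ratio goes back to Huber \cite{Hu}. The sign structure we use is the one behind comparison principles in optimal transport \cite{JKT}. The exponential loss of Section~\ref{sec:form} and its relation to divergences are familiar from boosting \cite{FHT,NWJ}, and the second-order accuracy of the resulting weights is a form of Neyman orthogonality \cite{Ch}. For a \emph{known} density ratio, sample sizes exponential in a divergence appear in \cite{CD,BP}.

\section{Problem Formulation}\label{sec:form}
Let $\sX,\sY$ be standard Borel spaces. Let $R(\ud x,\ud y)=\mu(\ud x)K(x,\ud y)$ be the joint law of the initial and terminal states of the reference process, and let $\nu$ be the target law on $\sY$. Subscripts $\sX,\sY$ denote marginals. For $\beta\in(0,\infty)$ set
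\[
\alpha=\beta/(1+\beta),\qquad b=\sqrt{1+\beta}.
\]
In static form, SSB minimizes $\KL(Q,R)+\beta\KL(Q_\sY,\nu)$ subject to $Q_\sX=\mu$. We write $V$ for the minimum.

A \emph{candidate} is a pair $\theta=(f,g)$ of measurable functions $f\colon\sX\to\R$ and $g\colon\sY\to[-\infty,\infty]$. Put
\[
w_\theta(x,y)=e^{f(x)+g(y)},\qquad a_\theta(y)=e^{-g(y)/\beta}.
\]
With the convention $0\cdot\infty=0$, we say that $\theta$ \emph{solves the soft system} if $Q=w_\theta R$ satisfies
\begin{equation}\label{eq:sys}
Q_\sX=\mu,\qquad Q_\sY=a_\theta\,\nu .
\end{equation}
This is the system of \cite[Theorem~4]{GZZ}, where $e^g$ is called $\rho_T$. It is shown there, under an integrability condition, that for a diffusion $X$ with noise level $\sigma$ the optimal control is $\sigma^2\nabla\log\E[e^{g(X_T)}\,|\,X_t=x]$ and that $V=\int f\,\ud\mu$. Our proofs use only \eqref{eq:sys}.

Errors are measured by $h^2(\pi,\pi')=\int(\sqrt{\ud\pi}-\sqrt{\ud\pi'})^2$, defined for finite measures. The controlled path law has density $w_\theta(X_0,X_T)$ with respect to the reference path law. Hence $h^2(\hat wR,Q)$ is also the error on path space.

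Throughout, $D\ge1$ and all samples are independent. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive \emph{absolute} constants.

\begin{problem}[Learning SSB]\label{pb:soft}
Both $R$ and $\nu$ are unknown. A given class $\Theta$ of at most $e^D$ candidates contains a solution of \eqref{eq:sys}. From $(X_i,Y_i)\sim R$, $i\le m$, and $\tilde Y_j\sim\nu$, $j\le n$, find a weight $\hat w\ge0$ with small $h^2(\hat wR,Q)$.
\end{problem}

For $g\colon\sY\to[-\infty,\infty)$ with $0<Ke^g<\infty$ everywhere, let $Q_g=(e^g/Ke^g)R$. We identify $g$ with the candidate $(-\log Ke^g,g)$. If $(Q_g)_\sY=\nu$, then $g$ solves the classical Schr\"odinger system and we call $Q_g$ the Schr\"odinger bridge. Its energy may be infinite.

\begin{problem}[Learning Schr\"odinger bridge]\label{pb:hard}
The kernel $K$ is known, and a class $\cG$ of at most $e^D$ such functions $g$ is given. From $X_i\sim\mu$, $i\le m$, and $\tilde Y_j\sim\nu$, $j\le n$, estimate the Schr\"odinger bridge $Q$ in the same loss.
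\end{problem}

We begin with a Dirac measure $\mu$. Let $p$ and $q$ be densities of $R_\sY$ and $\nu$ with respect to a common measure. The optimal terminal law $\mu^*$ has density $p^{1-\alpha}q^\alpha/Z$, where
\[
Z=\int p^{1-\alpha}q^\alpha=e^{-V/(1+\beta)}
\]
\cite[Theorem~2]{GZZ}. Let $\cR$ be a class of at most $e^D$ functions $r\colon\sY\to[0,\infty]$ that models $q/p$. Suppose we have $2m$ draws from $p$ and $2n$ draws from $q$, with $m,n\ge D$. Consider the following sampler.
\begin{enumerate}
\item Clip each $r\in\cR$ to $[D/n,m/D]$. On the first half of each sample, find the clipped function $\hat r$ that minimizes
\begin{equation}\label{eq:exp}
\frac{1-\alpha}m\sum_{i=1}^m r(Y_i)^\alpha+\frac\alpha n\sum_{j=1}^n r(\tilde Y_j)^{\alpha-1}.
\end{equation}
\item Evaluate \eqref{eq:exp} at $\hat r$ on the remaining $m+n$ points. Return one of them, $\hat Y$, with probability proportional to its term in the sum.
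\end{enumerate}
Below, the law of an output includes the randomness of the data.

\begin{theorem}\label{th:dirac}
Let $\Delta=(D/m)^{1-\alpha}+(D/n)^\alpha$.
\begin{enumerate}
\item[(i)] If $q/p\in\cR$ and $Z>0$, then $\Law(\hat Y)\ge(1-C\Delta/Z)\mu^*$. In particular, $\TV(\Law(\hat Y),\mu^*)\le C\Delta/Z$.
\item[(ii)] Let $D\ge2$ and $0<z\le1/2$. There are a finite space and a class $\cR$ such that, for any sampler, some pair with $q/p\in\cR$ and $Z\ge z$ has
\[
\TV(\Law(\hat Y),\mu^*)\ge c\,\alpha(1-\alpha)\min\{1,\Delta/z\}-e^{-D/4}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix~\ref{app:lower}. For (i), fix a clipped $r$ and put $x=r^\alpha p$, $y=r^{\alpha-1}q$ and $\gamma=p^{1-\alpha}q^\alpha$. The key point is that $x^{1-\alpha}y^\alpha=\gamma$ for every $r$. So $(1-\alpha)\sqrt x+\alpha\sqrt y\ge\sqrt\gamma$, and $\gamma_r=(1-\alpha)x+\alpha y$ satisfies
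\begin{equation}\label{eq:amgm}
\gamma_r-\gamma\ge(1-\alpha)(\sqrt x-\sqrt\gamma)^2+\alpha(\sqrt y-\sqrt\gamma)^2\ge0 .
\end{equation}
The mean of \eqref{eq:exp} is $Z+\cE(r)$, where $\cE(r)=\int(\gamma_r-\gamma)$.

Let $r_0$ be the clipped version of $q/p$. Where $q/p>m/D$ we have $\gamma_{r_0}-\gamma\le(D/m)^{1-\alpha}q$. Where $q/p<D/n$ we have $\gamma_{r_0}-\gamma\le(D/n)^\alpha p$. Elsewhere $\gamma_{r_0}=\gamma$. Thus $\cE(r_0)\le\Delta$.

Every term of \eqref{eq:exp} lies in $(0,\Delta/D]$. By \eqref{eq:amgm} and the inequality $(u-u')^2\le4\max(u,u')(\sqrt u-\sqrt{u'})^2$, the difference between the losses of $r$ and $r_0$ has variance at most $8(\Delta/D)(\cE(r)+\cE(r_0))$. Bernstein's inequality \eqref{eq:bern} and a union bound give $\cE(\hat r)\lesssim\Delta(1+v)$ with probability at least $1-e^{-v}$. Hence $\E\,\cE(\hat r)\lesssim\Delta$.

Now condition on $\hat r$. Given any one held-out point, the total weight has conditional mean at most $Z+\cE(\hat r)+\Delta$. Apply Jensen's inequality to its reciprocal and sum over the points. For every measurable $B$,
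\[
\mathsf P(\hat Y\in B\,|\,\hat r)\ge\frac{\int_B\gamma_{\hat r}}{Z+\cE(\hat r)+\Delta}\ge\Big(1-\frac{\cE(\hat r)+\Delta}Z\Big)\mu^*(B).
\]
Taking expectations proves (i).
\end{proof}

\begin{remark}
Fix $\beta$ and a small accuracy $\delta\ge e^{-D/4}$. Up to factors depending only on $\beta$, the sample sizes that are necessary and sufficient for one draw are
\[
m=De^{V}\delta^{-(1+\beta)},\qquad n=De^{V/\beta}\delta^{-(1+1/\beta)}.
\]
The sampler does not need to know $V$. Since $\gamma_r\ge\gamma$ for every $r$, weighting a score matching loss as in \eqref{eq:exp} always gives, in expectation, an upper bound for $Z$ times the ideal loss under $\mu^*$.
\end{remark}

\section{Minimax Rate for Soft-constrained Schr\"odinger Bridge}\label{sec:soft}
For general $\mu$ there is no formula for the solution, so we compare candidates in pairs. Fix $M\in[1,\infty]$ and $0\le L_0<L<\infty$. Let $W_\theta=\min(w_\theta,M)$, and let $A_\theta$ be $a_\theta$ clipped to $[L_0,L]$. For candidates $\theta=(f,g)$ and $\theta'=(f',g')$, abbreviate these to $W,A$ and $W',A'$. Define
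\[
S(u)=\max\{-1,\min\{1,u/b\}\},\qquad s=S(f'-f),\qquad t=S(g-g'),
\]
where $g-g'=0$ whenever $g=g'$, finite or not. Set
\[
U_1=(s-t)(W+W')-2s+\frac{s^2(W'-W)}{24b},\qquad U_2=t\,(A+A').
\]
In Problem~\ref{pb:soft} we take $M<\infty$ and define
\begin{equation}\label{eq:est}
\mathsf T(\theta',\theta)=\frac1m\sum_{i=1}^mU_1(X_i,Y_i)+\frac1n\sum_{j=1}^nU_2(\tilde Y_j),
\qquad
\hat\theta\in\operatorname*{arg\,min}_{\theta'\in\Theta}\max_{\theta\in\Theta}\mathsf T(\theta',\theta).
\end{equation}
In Problem~\ref{pb:hard} we take $\Theta=\cG$ and $M=\infty$, and replace $U_1(X_i,Y_i)$ by $KU_1(X_i)$, where
\begin{equation}\label{eq:KU}
KU_1(x)=\int U_1(x,y)K(x,\ud y)=-\int t\,(W+W')\,K(x,\ud y).
\end{equation}
In both cases $\mathsf T$ is antisymmetric, and a large value is evidence against $\theta'$.

The \emph{defect} of $\theta$ measures the effect of clipping and the failure of \eqref{eq:sys}:
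\[
\eta(\theta)=\|(WR)_\sX-\mu\|+\int_{\{w_\theta>M/e\}}W\,\ud R+\frac Lb\,\nu\big(a_\theta\notin[L_0e^{1/b},Le^{-1/b}]\big)+d(\theta).
\]
Here $\|\cdot\|$ is the total mass norm, and
\[
d(\theta)=\sup_{|u|\le1}\Big\{\Big|\int u\,\ud\big((WR)_\sY-A\nu\big)\Big|-\frac1{24b}\int u^2A\,\ud\nu\Big\}\ge0,
\]
the supremum being over measurable functions on $\sY$.

\begin{lemma}\label{lm:key}
Let $\xi=(M_*+b)/m+bL/n$, where $M_*=M$ in Problem~\ref{pb:soft} and $M_*=1$ in Problem~\ref{pb:hard}. Fix any $\theta\in\Theta$, not necessarily a solution, and any $v>0$. With probability at least $1-e^{-v}$,
\[
h^2(W_{\hat\theta}R,W_\theta R)\lesssim b\,\{\eta(\theta)+(D+v)\xi\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The role of $1/Z$ is now played by the \emph{mismatch} of a solution,
\[
\kappa(\theta)=\max\big\{\|w_\theta\|_{L^{1+1/\beta}(R)},\ \|a_\theta\|_{L^{1+\beta}(\nu)}\big\}.
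\]
These exponents come from the system itself. By \eqref{eq:sys},
\[
\int a_\theta^{1+\beta}\ud\nu=\int e^{-g}\ud Q\le\int e^f\ud\mu,\qquad
\int w_\theta^{1+1/\beta}\ud R=\int\frac{e^{f/\beta}}{a_\theta}\,\ud Q\le e^{\sup f/\beta}.
\]
So $\kappa(\theta)\le e^{\sup f/(1+\beta)}$. For a Dirac initial law this reads $\kappa(\theta)\le e^{V/(1+\beta)}=1/Z$, and the mismatch is automatically finite.

\begin{theorem}\label{th:soft}
Let $\beta>0$, $\kappa\ge4$, $D\ge1$ and $m,n\ge1$, and put
\[
\varepsilon=\kappa\sqrt{1+\beta}\,\Big(\frac Dm\Big)^{1/(1+\beta)}+\kappa\,(1+\beta)\Big(\frac Dn\Big)^{\beta/(1+\beta)}.
\]
In Problem~\ref{pb:soft},
\[
\sup_{\sX,\sY,\Theta}\ \inf_{\hat w}\ \sup_{R,\nu,\theta}\ \E\,h^2(\hat wR,w_\theta R)\asymp\min\{1,\varepsilon\}.
\]
The inner supremum is over all $R,\nu$ and solutions $\theta\in\Theta$ of \eqref{eq:sys} with $\kappa(\theta)\le\kappa$. When $\varepsilon<1$, the rate is attained by $\hat w=W_{\hat\theta}$ with
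\begin{equation}\label{eq:tune}
M=e\kappa(m/D)^\alpha,\qquad L=e\kappa(n/D)^{1-\alpha},\qquad L_0=0.
\end{equation}
The first term of $\varepsilon$ is necessary even if $\mu$ and $\nu$ are known. The second is necessary even if $R$ is known.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

\begin{remark}
A small risk $\delta$ takes about $D\{(1+\beta)\kappa/\delta\}^{1+1/\beta}$ target samples. For fixed $\kappa$, this is smallest when $\beta$ is of order $\log(\kappa/\delta)$. The lower bound shows what goes wrong on either side. For small $\beta$, the solution can put much mass where $\nu$ has little. For large $\beta$, a barely detectable change of $\nu$ can change the control by a constant.
\end{remark}

\begin{remark}
To obtain a controlled process with initial law exactly $\mu$, replace $\hat w$ by $\hat w/K\hat w$, and by $1$ where $K\hat w=0$. This multiplies the loss by at most $4$. Indeed, for each $x$ it moves $\sqrt{\hat w}$ to a nearest unit vector of $L^2(K(x,\cdot))$, and $\sqrt{w_\theta}$ is a unit vector for $\mu$-almost every $x$.
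\end{remark}

\begin{corollary}\label{cor:stab}
Let $Q$ and $Q'$ come from solutions of \eqref{eq:sys} for $(R,\nu)$ and $(R',\nu')$, both with mismatch at most $\kappa$, where $\kappa\ge4$. Then
\[
h^2(Q,Q')\lesssim\kappa\sqrt{1+\beta}\;h(R,R')^{2/(1+\beta)}+\kappa\,(1+\beta)\,h(\nu,\nu')^{2\beta/(1+\beta)}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Since $h^2\le\KL$, the corollary applies when the reference and the target are replaced by trained diffusion models with KL guarantees.

\section{Softening as Regularization}\label{sec:hard}
We turn to Problem~\ref{pb:hard}, where $\beta$ is only a tuning parameter. Let $\hat g_\beta$ be the estimator \eqref{eq:est}--\eqref{eq:KU} with $[L_0,L]=[e^{-2/b},e^{2/b}]$. It fits the soft system \eqref{eq:sys}, with the factor $a_\theta$ clipped so that very large values of the potential do not add to the bias.

\begin{theorem}\label{th:hard}
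Consider Problem~\ref{pb:hard}.
\begin{enumerate}
\item[(i)] For all $K,\mu,\nu,\cG$, all $\beta\ge1$ and all $v>0$, with probability at least $1-e^{-v}$,
\[
h^2(Q_{\hat g_\beta},Q)\lesssim\min_{g\in\cG}\Big\{\beta\,h^2(Q_g,Q)+\int\min\Big\{1,\frac{g^2}\beta\Big\}\ud\nu\Big\}+\beta(D+v)\Big(\frac1m+\frac1n\Big).
\]
\item[(ii)] Let $0<p\le2$, $\Gamma\ge1$ and $m\ge n$, and put $\delta=\min\{1,(\Gamma^2D/n)^{p/(p+2)}\}$. Then
\[
\sup_{\sX,\sY,K,\cG}\ \inf_{\hat w}\ \sup_{\mu,\nu,g}\ \E\,h^2(\hat wR,Q_g)\asymp\delta .
\]
The inner supremum is over all $\mu,\nu$ and $g\in\cG$ with $(Q_g)_\sY=\nu$ and $\int|g|^p\ud\nu\le\Gamma^p$. The rate is attained by $\hat g_\beta$ with $\beta=\Gamma^2\delta^{-2/p}$. The lower bound holds even if $\mu$ is known.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

Part (i) allows misspecification, so it applies to finite nets of infinite classes. In part (ii), only the true potential is subject to a moment condition. The next example shows that the usual hard fit has no such guarantee.

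\begin{example}
Let $K(x,\cdot)=\cN(x,1)$, $\mu=\cN(0,\lambda^2-1)$ and $\nu=\cN(0,\lambda^2)$. The bridge is the uncontrolled Brownian motion, with $g=0$. Let $\cG$ consist of $0$ and $g_1(y)=y$. The estimator studied in \cite{KGB,PSNB} minimizes
\[
\frac1m\sum_i\log Ke^g(X_i)-\frac1n\sum_jg(\tilde Y_j).
\]
This criterion is $0$ at the truth. At $g_1$ it is normal with mean $1/2$ and variance at least $\lambda^2/n$. So for any $m$ and $n$, the wrong candidate is chosen with probability tending to $1/2$ as $\lambda\to\infty$, at a loss of $2(1-e^{-1/8})$. By Theorem~\ref{th:hard}(i), the soft fit with $\beta=1$ has risk $O(1/m+1/n)$ uniformly in $\lambda$.
\end{example}

\begin{example}
Let $\nu$ be the Cauchy law, as in the infinite-energy example of \cite{GZZ}. Suppose the true potential lies in $\cG$ and satisfies $|g(y)|\lesssim1+y^2$. The bias term is then $O(\beta^{-1/4})$. For $m\ge n\ge D$, the choice $\beta=(n/D)^{4/5}$ gives risk $O((D/n)^{1/5})$, whatever $\mu$ and $K$ are.
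\end{example}

\section{Extension to Time Series}\label{sec:ts}
In time series SSB, the penalty compares the joint law of $(X_{t_1},\dots,X_{t_N})$ with a target on $\R^{d\times N}$. The system in \cite[Theorem~6]{GZZ} is exactly \eqref{eq:sys} with $\sY=\R^{d\times N}$ and with $K(x,\cdot)$ the law of this vector given $X_0=x$. Since $\sY$ and $K$ were arbitrary, all our upper bounds apply as stated. The length $N$, the dimension $d$ and the time grid enter only through the quantities that appear in those bounds.

\section{Concluding Remarks}
The penalty of \cite{GZZ} is a regularizer in a precise sense. It costs a bias governed by the tail of the potential, it limits the variance to order $\beta D/n$, and no method improves on this trade-off in the worst case. When SSB is itself the goal, a small $\beta$ is expensive in target data and a large $\beta$ is expensive in reference data.

Three limitations should be noted. Our lower bounds are worst-case over references and classes, and a particular mixing reference can allow faster rates \cite{PSNB}. The estimator \eqref{eq:est} compares all pairs of candidates, and we do not claim that it is computationally efficient. Finally, its tuning uses a bound on $\kappa$, or on a moment of $g$. A data-driven choice of $\beta$ is left open.

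\appendix

\section{Auxiliary Results}
We use Bernstein's inequality in the following form. Let $\Sigma$ be a sum of independent variables, each bounded in absolute value by $B$. For $u>0$,
\begin{equation}\label{eq:bern}
\mathsf P\big(\Sigma<\E\Sigma-\sqrt{2u\operatorname{Var}\Sigma}-2Bu\big)\le e^{-u}.
\end{equation}

\begin{lemma}\label{lm:clip}
Let $0<\gamma\le1$ and let $x\in[\ell_0e^\gamma,\ell e^{-\gamma}]$ be positive and finite. For $\zeta\in[-\infty,\infty]$, let $x'<\infty$ be $xe^\zeta$ clipped to $[\ell_0,\ell]$. Then
\[
(x+x')\min\{\gamma,|\zeta|\}\le3|x'-x|.
\]
The inequality also holds for $x=0$ and any $x'\ge0$.
\end{lemma}
\begin{proof}
For $x>0$ we have $|\log(x'/x)|\ge\min\{\gamma,|\zeta|\}$ and
\begin{equation}\label{eq:tanh}
|x'-x|/(x+x')=\tanh\big(|\log(x'/x)|/2\big).
\end{equation}
Now use $\tanh(u/2)\ge u/3$ on $[0,1]$. The case $x=0$ is trivial.
\end{proof}

The next statement is Assouad's lemma \cite[Chapter~2]{Ts} for our loss.

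\begin{lemma}\label{lm:assouad}
Consider instances $(R_\iota,\nu_\iota,w_\iota)$ indexed by $\iota\in\{\pm1\}^k$, and disjoint sets $B_1,\dots,B_k\subset\sX\times\sY$. Suppose that on $B_i$ the measure $R_\iota$ does not depend on $\iota$, the weight $w_\iota$ depends only on $\iota_i$, and the two versions of $w_\iota R_\iota$ satisfy $h^2\ge\gamma$. Suppose also that flipping one sign changes the law of the data by at most $1/2$ in total variation. Then every estimator has risk at least $k\gamma/8$ for some $\iota$.
\end{lemma}
\begin{proof}
For any $\hat w$, the two possible losses on $B_i$ sum to at least $\gamma/2$. So for two instances differing only in $\iota_i$, the expected losses on $B_i$ sum to at least $\gamma/4$. Average over $\iota$ and sum over $i$.
\end{proof}

\section{Proofs for the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lm:key}]
Fix $\theta'\in\Theta$. Write $\eta=\eta(\theta)$, $\varphi=f'-f$, $\psi=g-g'$ and $\zeta=\varphi-\psi$. Where $g$ is finite, $w_{\theta'}=w_\theta e^\zeta$ and $a_{\theta'}=a_\theta e^{\psi/\beta}$. The function $S$ and the clipping maps are nondecreasing, so the integrands of
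\[
G_1=\int(s-t)(W'-W)\,\ud R,\qquad G_2=\int t\,(A'-A)\,\ud\nu
\]
are nonnegative there. They are also nonnegative where $g=\pm\infty$. Indeed, either $g'=g$ and both vanish, or $t=\pm1$ and $W,A$ are at the corresponding ends of their ranges. Put
\[
G=G_1+G_2,\qquad N=\frac1b\int s^2W'\,\ud R,\qquad E=G+N+\eta .
\]

\emph{Step 1: second moments.} Apply Lemma~\ref{lm:clip} to $a_\theta$ with $\gamma=1/b$. Since $\beta\le b^2$, we have $\min\{1/b,|\psi|/\beta\}\ge|t|/b$. So $t^2(A+A')\le3b\,t(A'-A)$ wherever $a_\theta\in[L_0e^{1/b},Le^{-1/b}]$. Elsewhere $A+A'\le2L$. Hence
\begin{equation}\label{eq:m1}
\int t^2(A+A')\,\ud\nu\le3bG_2+2b\eta .
\end{equation}
Next, $|s-t|\le2\min\{1,|\zeta|\}$. Apply Lemma~\ref{lm:clip} with $\gamma=1$ on $\{w_\theta\le M/e\}$, and use $W+W'\le4W$ on the complement. This gives
\begin{equation}\label{eq:m2}
\int(s-t)^2(W+W')\,\ud R\le6G_1+16\eta .
\end{equation}
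Taking $u=t^2$ in the definition of $d(\theta)$ and using \eqref{eq:m1}, we get
\[
\int t^2W\ud R\le\tfrac{25}{24}\int t^2A\,\ud\nu+\eta\le4bG_2+4b\eta .
\]
With $s^2\le2(s-t)^2+2t^2$, this yields
\begin{equation}\label{eq:m3}
\int s^2W\,\ud R\le12bG+40b\eta .
\end{equation}
By \eqref{eq:m2}, \eqref{eq:m3} and the definitions of $N$ and $\eta$,
\begin{equation}\label{eq:m4}
\int(s^2+t^2)(W+W')\,\ud R+\int s^2\,\ud\mu\lesssim bE .
\end{equation}

\emph{Step 2: the loss.} By \eqref{eq:tanh},
\[
(\sqrt{W'}-\sqrt W)^2\le|W'-W|\min\{1,|\zeta|\},
\]
and this is immediate when $g$ or $g'$ is infinite. Where $|\varphi|\le b/2$ we have $\min\{1,|\zeta|\}\le2b|s-t|$. Elsewhere $s^2\ge1/4$, so $(\sqrt{W'}-\sqrt W)^2\le4s^2(W+W')$. Therefore
\begin{equation}\label{eq:loss}
h^2(W'R,WR)\le2bG_1+4\int s^2(W+W')\,\ud R\lesssim bE .
\end{equation}

\emph{Step 3: the mean.} In both problems,
\begin{align*}
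\E\,\mathsf T(\theta',\theta)={}&G+\frac N{24}-\frac1{24b}\int s^2W\,\ud R\\
&+2\Big\{\int s\,\ud\big((WR)_\sX-\mu\big)-\int t\,\ud\big((WR)_\sY-A\nu\big)\Big\}.
\end{align*}
By \eqref{eq:m3}, the third term is at least $-G/2-5\eta/3$. By the definition of $\eta$ and \eqref{eq:m1}, the expression in braces is at least $-G/8-13\eta/12$. Thus
\begin{equation}\label{eq:mean}
\E\,\mathsf T(\theta',\theta)\ge G/4+N/24-4\eta\ge E/24-5\eta .
\end{equation}

\emph{Step 4: the variance.} We have $|U_2|\le2L$, and $\int U_2^2\,\ud\nu\lesssim bLE$ by \eqref{eq:m1}. In Problem~\ref{pb:soft}, $|U_1|\le7M$, and by \eqref{eq:m2} and \eqref{eq:m4},
\[
\int U_1^2\,\ud R\lesssim M\int\Big((s-t)^2+\frac{s^2}{b^2}\Big)(W+W')\,\ud R+\int s^2\ud\mu\lesssim(M+b)E .
\]
In Problem~\ref{pb:hard}, $KW=KW'=1$. So \eqref{eq:KU} gives $|KU_1|\le2$, and by the Cauchy--Schwarz inequality $\int(KU_1)^2\ud\mu\le2\int t^2(W+W')\ud R\lesssim bE$. In either case $\mathsf T(\theta',\theta)$ is a sum of independent terms bounded by $C\xi$, and its variance is at most $C\xi E$.

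\emph{Step 5: selection.} Write $E=E(\theta')$ and $\rho=\eta+(D+v)\xi$. Apply \eqref{eq:bern} with $u=D+v$ to each $\theta'$, and use \eqref{eq:mean} to absorb the square root. With probability at least $1-e^{-v}$,
\[
\mathsf T(\theta',\theta)\ge E(\theta')/48-C\rho\qquad\text{for all }\theta'\in\Theta .
\]
On this event, antisymmetry gives $\max_{\theta'}\mathsf T(\theta,\theta')\le C\rho$. By the definition of $\hat\theta$, we then have $\mathsf T(\hat\theta,\theta)\le C\rho$. Hence $E(\hat\theta)\lesssim\rho$, and \eqref{eq:loss} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:soft}]
If $\varepsilon\ge1$, take $\hat w=1$, whose loss is at most $2$. Otherwise $m,n>D$, and we use \eqref{eq:tune}. Let $\theta$ be the solution and $Q=w_\theta R$. By \eqref{eq:sys} and Markov's inequality,
\begin{align*}
\tau_1&:=Q(w_\theta>M/e)\le\kappa^{1+1/\beta}(M/e)^{-1/\beta}=\kappa(D/m)^{1-\alpha},\\
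\tau_2&:=Q(a_\theta>L/e)\le\kappa^{1+\beta}(L/e)^{-\beta}=\kappa(D/n)^\alpha .
\end{align*}
Each of the first two terms of $\eta(\theta)$ is at most $\tau_1$. The third is at most $L\,\nu(a_\theta>L/e)\le e\tau_2$. Also $d(\theta)\le\|(WR)_\sY-A\nu\|\le\tau_1+\tau_2$. So $b\,\eta(\theta)\lesssim\varepsilon$. Moreover $h^2(WR,Q)\le\tau_1\le\varepsilon$.

A direct computation gives $bD\xi=e\varepsilon+b^2D/m$. Since $b(D/m)^{1-\alpha}\le1$, we have $(D/m)^\alpha\le b^{-\beta}$. Hence $b^2D/m\le b^{1-\beta}\varepsilon\le\sqrt2\,\varepsilon$. Lemma~\ref{lm:key} now gives $h^2(W_{\hat\theta}R,Q)\lesssim(1+v)\varepsilon$ with probability at least $1-e^{-v}$. Integrate over $v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stab}]
Take any $\delta_1>h^2(R,R')$ and $\delta_2>h^2(\nu,\nu')$. It suffices to show that $h^2(Q,Q')\lesssim\varepsilon_0$, where $\varepsilon_0=\kappa(b\delta_1^{1-\alpha}+b^2\delta_2^\alpha)$. We may assume $\varepsilon_0<1/16$, so that $\delta_1,\delta_2<1/16$.

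Let $\Theta$ consist of the two solutions, and set $D=1$, $m=\lfloor1/(8\delta_1)\rfloor$ and $n=\lfloor1/(8\delta_2)\rfloor$. Then $\varepsilon\le16\varepsilon_0<1$. Since $\TV\le h$ and $h^2$ is subadditive over products, the two laws of the data are within $1/2$ in total variation. By the upper bound just proved, there is therefore a data set whose estimate $\hat w\le M$ satisfies
\[
h^2(\hat wR,Q)+h^2(\hat wR',Q')\lesssim\varepsilon .
\]
Also $h^2(\hat wR,\hat wR')\le M\delta_1\le M/m\lesssim\varepsilon$. The triangle inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:hard}]
For densities $\pi_1,\pi_2$ we have
\[
\pi_1-\pi_2=(\sqrt{\pi_1}-\sqrt{\pi_2})^2+2\sqrt{\pi_2}\,(\sqrt{\pi_1}-\sqrt{\pi_2}).
\]
Multiplying by $u$ and applying Young's inequality to the last term shows that
\[
d(\theta)\le25\,b\,h^2\big((WR)_\sY,A\nu\big).
\]

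Let $g$ attain the minimum in (i), and write $B=\int\min\{1,g^2/\beta\}\ud\nu$. Here $WR=Q_g$, so the first two terms of $\eta(g)$ vanish. The event in the third term is $\{|g|>\beta/b\}$. Since $b^2\le2\beta$, it has $\nu$-measure at most $2B$. Further, $|\log A|=\min\{|g|/\beta,2/b\}$, so
\[
h^2(\nu,A\nu)=\int(1-\sqrt A)^2\ud\nu\lesssim B/\beta .
\]
Finally $h((Q_g)_\sY,\nu)\le h(Q_g,Q)$, because $Q_\sY=\nu$. As $L\le e^2$, we obtain
\[
b\,\eta(g)\lesssim\beta h^2(Q_g,Q)+B,\qquad b\,\xi\lesssim\beta(1/m+1/n).
\]
Lemma~\ref{lm:key} and the triangle inequality prove (i).

In (ii), $\beta=\Gamma^2\delta^{-2/p}\ge1$, and the true potential has $B\le\Gamma^p\beta^{-p/2}=\delta$. If $\delta<1$, then $\beta D/n=\delta$, and (i) gives risk $O(\delta)$. If $\delta=1$, the claim is trivial.
\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:dirac}(ii)]
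Let $J=\lfloor e^D\rfloor-1\ge e^D/2$ and $\epsilon=\min\{D/(4n),z^{1/\alpha}\}\le1/2$. The space consists of the cube $\{\pm1\}^J$ and three points $o,o_p,o_q$. Let $p$ put mass $1/2$ uniformly on the cube, mass $z$ on $o$ and the rest on $o_p$. Let $q_0$ put mass $\epsilon$ uniformly on the cube, mass $z$ on $o$ and the rest on $o_q$. For $1\le j\le J$, let $q_j(y)=(1+y_j)q_0(y)$ on the cube and $q_j=q_0$ elsewhere. Take $\cR=\{q_j/p:0\le j\le J\}$. Every pair $(p,q_j)$ has $Z\ge z$.

The function $p^{1-\alpha}q_j^\alpha$ gives the cube mass $u=2^{\alpha-1}\epsilon^\alpha\le z$ if $j=0$, and mass $2^{\alpha-1}u$ if $j\ge1$. So $\mu^*(o)$ is the same for all $j\ge1$, and it differs from its value for $j=0$ by at least
\[
\frac{(1-2^{\alpha-1})u}{4z}\gtrsim(1-\alpha)\min\{1,(D/n)^\alpha/z\}.
\]
For $j,l\ge1$ we have $\sum_yq_jq_l/q_0=1+\epsilon\mathbf 1\{j=l\}$. Hence the $\chi^2$ divergence of $J^{-1}\sum_{j\ge1}q_j^{\otimes2n}$ from $q_0^{\otimes2n}$ is $((1+\epsilon)^{2n}-1)/J\le2e^{-D/2}$. The probability that a sampler returns $o$ therefore differs by at most $e^{-D/4}$ between these two laws. So for some $j\ge0$ its error is at least $c(1-\alpha)\min\{1,(D/n)^\alpha/z\}-e^{-D/4}$.

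Exchanging $(p,m,1-\alpha)$ with $(q,n,\alpha)$ gives a second construction. Use the one that corresponds to the larger term of $\Delta$.
\end{proof}

The remaining constructions use $k=\lfloor D\rfloor\ge D/2$ disjoint blocks, each carrying a sign. The mass of $\mu$ and $\nu$ not assigned to the blocks sits on an extra point $o$, with $K(o,\cdot)=\delta_o$. The class consists of the $2^k\le e^D$ solutions. To specify a solution of \eqref{eq:sys}, we give $a$, set $g=-\beta\log a$ and $f=-\log Ke^g$, and check that $Q_\sY=a\nu$. At the extra point, $a(o)=\mu(o)/\nu(o)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:soft}: the term in $n$]
Give each block $\nu$-mass $\omega$ and $\mu$-mass $\tau$, where
\[
\omega=\min\Big\{\frac{1+\beta}{32n},\frac1{2k}\Big\},\qquad k\tau=\min\Big\{\frac12,\frac\kappa4(k\omega)^\alpha\Big\}.
\]
We describe a block with sign $\iota$. The law $R$ will not depend on the signs.

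\emph{Case $\beta\ge1$.} The block is a copy of $\R$, with $\mu=\tau\cN(0,\beta-1)$, $K(x,\cdot)=\cN(x,1)$ and $\nu=\omega\cN(2\iota,\beta)$. Take
\[
a(y)=(\tau/\omega)\exp\{-\iota y/\beta+3/(2\beta)\}.
\]
Then $w=e^{\iota(y-x)-1/2}$ and $Q_\sY=\tau\cN(\iota,\beta)=a\nu$. The block contributes $\omega(\sqrt e\,\tau/\omega)^{1+\beta}$ to $\int a^{1+\beta}\ud\nu$, and overall $\|w\|_{1+1/\beta}\le e^{1/(2\beta)}\le2$. Flipping one sign changes the target sample by $8n\omega/\beta\le1/2$ in KL divergence, hence by at most $1/2$ in total variation by Pinsker's inequality. The two versions of $Q$ on the block have $h^2=2\tau(1-e^{-1/2})$.

\emph{Case $\beta<1$.} The block has one initial point, which moves to two terminal points $\pm1$ with equal probability, and $\nu=\omega\delta_\iota$. Take $a(\iota)=\tau/\omega$ and $a(-\iota)=\infty$. Then $w=2\cdot\mathbf 1\{y=\iota\}$ and $Q_\sY=a\nu$. Flipping one sign changes the data by at most $n\omega\le1/16$ in total variation. The two versions of $Q$ have $h^2=2\tau$.

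In both cases $\|w\|_{1+1/\beta}\le2$ and $a(o)\le2$, and
\[
\|a\|_{1+\beta}\le2+\sqrt e\,k\tau\,(k\omega)^{-\alpha}\le2+\sqrt e\,\kappa/4\le\kappa .
\]
Lemma~\ref{lm:assouad} gives risk at least $ck\tau$. Since $(1+\beta)^\alpha\ge e^{-1/e}(1+\beta)$, we have $k\tau\gtrsim\min\{1,\kappa(1+\beta)(D/n)^\alpha\}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:soft}: the term in $m$]
Each block will contain a transition too rare to be observed reliably. When it is absent, the mass it would have carried is pushed along a chain of length about $b$. Set
\[
J=\lceil b/4\rceil,\qquad H=(\kappa/2)^{1+\beta}\ge2,\qquad k\tau=\min\Big\{\frac1{4J},\ \kappa\Big(\frac k{2m}\Big)^{1-\alpha}\Big\}.
\]
For $1\le j\le J$ define
\[
a_j=\Big(1+\frac1{10J}\Big)3^{(j-1)/\beta},\qquad F_j=\tau\sum_{i\le j}(a_i-1),
\]
and write $F_0=0$ and $F=F_J$. Then
\begin{equation}\label{eq:flux}
\tau j/(10J)\le F_j\le\tau/4 .
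\end{equation}
The lower bound is clear, and so is the upper bound when $J=1$. If $J\ge2$, then $\beta>15$ and $J(J-1)\le b^2/8$. From $3^u-1\le2u$ on $[0,1]$ we get $\sum_j(3^{(j-1)/\beta}-1)\le J(J-1)/\beta\le2/15$. Hence $F/\tau\le\frac1{10}+\frac{21}{20}\cdot\frac2{15}<\frac14$. Put $\epsilon=(2kF)^\beta\le1$.

\emph{The block.} The terminal points are $y_1,\dots,y_J$, each of $\nu$-mass $\tau$, and $y_*$, of $\nu$-mass $1/(2k)$. The initial points and their transition weights are as follows.
\begin{itemize}
\item For $j<J$, the point $x_j$ has mass $4F_j$, and weight $1/2$ to each of $y_j$ and $y_{j+1}$.
\item The point $x_J$ has mass $2F$ and weight $1$ to $y_J$. Its weight to $y_*$ is $\epsilon$ if the sign is $+1$, and $0$ if the sign is $-1$.
\item The point $z_j$ has weight $1$ to $y_j$. Its mass is $\tau-2F_{j-1}-2F_j$ for $j<J$, and $\tau-2F_{J-1}-F$ for $j=J$. These masses are nonnegative by \eqref{eq:flux}.
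\end{itemize}
Transition probabilities are these weights divided by $H$. The remaining probability goes to a point $\dagger$ with $\nu(\dagger)=0$, where we set $a(\dagger)=\infty$. Neither $\mu$ nor $\nu$ depends on the signs. The extra point has $\mu(o)=1-k(J\tau+F)>0$ and $\nu(o)=1/2-kJ\tau\ge1/4$, so $a(o)\le4$.

\emph{The solutions.} For sign $+1$, take $a(y_j)=1$ and $a(y_*)=2kF$. Then $e^{g(y_*)}=1/\epsilon$, so under $Q$ every $x_j$, including $x_J$, splits its mass evenly between its two destinations. Each $y_j$ receives $\tau$ and $y_*$ receives $F$, as \eqref{eq:sys} requires.

For sign $-1$, take $a(y_j)=a_j$ and $a(y_*)=0$. Then $e^{g(y_j)}=3e^{g(y_{j+1})}$. So for $j<J$ the point $x_j$ sends $3F_j$ to $y_j$ and $F_j$ to $y_{j+1}$, while $x_J$ sends $2F$ to $y_J$. Each $y_j$ receives $\tau+F_j-F_{j-1}=a_j\tau$, and $y_*$ receives nothing. Again \eqref{eq:sys} holds.

\emph{The mismatch.} We have $a\le4\le\kappa$ $\nu$-almost everywhere. Also $w\le2H$ $R$-almost everywhere, except on the pairs $(x_J,y_*)$. There $w=H/(2\epsilon)$, and their total $Q$-mass is at most $kF$. Hence
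\[
\int w^{1+1/\beta}\ud R=\int w^{1/\beta}\ud Q\le(2H)^{1/\beta}+kF\,\frac{(H/2)^{1/\beta}}{2kF}\le2(2H)^{1/\beta},
\]
and so $\|w\|_{1+1/\beta}\le2H^{1-\alpha}=\kappa$.

\emph{Conclusion.} Flipping one sign moves $R$-mass $2F\epsilon/H$. Since $2kF\le k\tau/2$, the law of the data changes in total variation by at most
\[
\frac{2mF\epsilon}H=\frac mk\,\frac{(2kF)^{1+\beta}}H\le\frac mk\Big(\frac{k\tau}\kappa\Big)^{1+\beta}\le\frac12 .
\]
On the pairs $(x_j,y_j)$ the law $R$ does not depend on the sign. The two versions of $Q$ on these pairs have
\[
h^2\ge(\sqrt3-\sqrt2)^2\sum_{j\le J}F_j\gtrsim J\tau
\]
by \eqref{eq:flux}. Lemma~\ref{lm:assouad} gives risk at least $ckJ\tau\gtrsim\min\{1,\kappa b(D/m)^{1-\alpha}\}$.

Using whichever construction corresponds to the larger term of $\varepsilon$ completes the proof of Theorem~\ref{th:soft}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:hard}(ii)]
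Let $\lambda=\Gamma\delta^{-1/p}\ge1$ and $\tau=\delta/(8k)$. By the definition of $\delta$, we have $n\delta/\lambda^2\le D$. A block with sign $\iota$ is a copy of $\R$ with
\[
\mu=\tau\cN(0,\lambda^2-1),\qquad K(x,\cdot)=\cN(x,1),\qquad\nu=\tau\cN(\iota,\lambda^2),\qquad g(y)=\iota y .
\]
Set $g(o)=0$. Then $(Q_g)_\sY=\nu$, and
\[
\int|g|^p\ud\nu\le k\tau(1+\lambda^2)^{p/2}\le\delta\lambda^p/4\le\Gamma^p .
\]
Flipping one sign leaves $\mu$ and $K$ unchanged. It changes the target sample by $2n\tau/\lambda^2\le D/(4k)\le1/2$ in KL divergence, hence by at most $1/2$ in total variation. The two versions of $Q_g$ on a block have $h^2=2\tau(1-e^{-1/2})$. Lemma~\ref{lm:assouad} gives risk at least $ck\tau=c\delta/8$.
\end{proof}

\end{document}
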